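# Lifting the curse of dependence: the false discovery proportion after partial whitening of an arbitrary known correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $m$ Gaussian means whose noise has a known but arbitrary correlation matrix $\Gamma$. The effects are i.i.d. from an unknown law, with a known bound on their size and a second moment bounded below. Delattre and Roquain showed that even small correlations slow the concentration of the false discovery proportion (FDP) of the Benjamini–Hochberg procedure. We construct corrected $p$-values for which this loss reduces to the estimation of one number, the mean effect.

In the two-group model with unknown parameters, and for two-sided tests with any centered effect law, the FDP then has sub-Gaussian fluctuations of order $m^{-1/2}$, with constants free of $\Gamma$. The power is at least that obtained under independence, up to $O(m^{-1/2})$. For a general effect law, the same holds with $1/m$ replaced by $\kappa_m=1/\{\mathbf 1^T(I+\Gamma)^{-1}\mathbf 1\}$.

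We also give lower bounds when the eigenvalues of $\Gamma$ stay away from zero, for procedures that reject a positive fraction of the hypotheses. The order $m^{-1/2}$ cannot be improved. For one-sided tests with a general effect law and polynomially small $\kappa_m$, the order $\kappa_m^{1/2}$ is minimax among asymptotically monotone procedures.

*AMS classification:* 62J15, 62G30, 60E15.

*Keywords:* empirical distribution function, false discovery proportion, Gaussian dependence, concentration, deconvolution, minimax rate.

## 1. Introduction

### 1.1. Motivation and background

The procedure of Benjamini and Hochberg (1995), or BH, is designed to control the mean of the FDP. The mean describes a given experiment only if the FDP is concentrated. Under independence, with a fixed proportion of signals, its fluctuations are of order $m^{-1/2}$ (Neuvial, 2008).

Delattre and Roquain (2016) studied Gaussian statistics whose correlation matrix is close to the identity. They found fluctuations of order $(m^{-1}+|\gamma_m|)^{1/2}$, where
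$$\gamma_m=m^{-2}\sum_{i\ne j}\Gamma_{ij}.$$
Under a fixed equi-correlation, the FDP does not concentrate at all (Finner et al., 2007). Delattre and Roquain call this phenomenon the curse of dependence. They end by asking for a correction of BH that uses the dependence and controls the FDP.

One case was already understood. Under equi-correlation, centering the statistics restores the rate $\sqrt m$ when all model parameters are known (Delattre and Roquain, 2011, Section 4). Estimating the parameters was left open there. We show that such a correction exists for every known correlation matrix, with the effect parameters estimated, and we identify what remains of the curse when the effect law is nonparametric.

### 1.2. Presentation of the main result

We observe
$$X=\theta+Y\in\mathbb R^m,\qquad Y\sim\mathcal N(0,\Gamma),\qquad \theta_1,\dots,\theta_m\ \text{i.i.d. with law }\nu,\tag{1}$$
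where $\theta$ and $Y$ are independent. The correlation matrix $\Gamma$ is known and may be singular. The law $\nu$ is unknown. We test the hypotheses "$\theta_i=0$" and write $\pi_0=1-\pi_1=\nu(\{0\})$ and $\mu=\mathbb E\theta_1$. For given $B\ge1$ and $v>0$, the assumptions are:

- **(H1)** $\nu$ is supported on $[-B,B]$.
- **(H2)** $\mathbb E\theta_1^2\ge v$, and $\nu$ is supported on $[0,B]$ if the tests are one-sided.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Gamma$, and put
$$\kappa_m=\frac1{\mathbf 1^T(I+\Gamma)^{-1}\mathbf 1},\qquad D_m=\frac1m\sum_{k=1}^m\frac{(\lambda_k-1)^2}{\lambda_k+1}\in[0,2].$$
We consider three cases, each with a rate $r_m$.

| Case | Information on $\nu$ | $r_m$ |
|---|---|---|
| (a) | $\mu$ is known, for instance two-sided tests with centered effects | $\sqrt m$ |
| (b) | two-group model: $\theta_i\in\{0,\delta\}$, with $\delta>0$ and $\pi_0$ unknown and $\operatorname{Var}\theta_1\ge v$ | $\sqrt m$ |
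| (c) | none beyond (H1) and (H2) | $\kappa_m^{-1/2}$ |

We apply BH at level $\alpha$ to corrected $p$-values. Under (H1) and (H2), we prove that with probability at least $1-Ce^{-ct^2}$,
$$|\mathrm{FDP}-\pi_0\alpha|\le \frac t{r_m},\qquad \mathrm{TDP}\ge\Pi(\nu,\alpha)+cD_m-\frac t{r_m}.\tag{2}$$
Here TDP is the proportion of signals that are discovered, and $\Pi(\nu,\alpha)$ is its limit for BH under independence. The constants depend on neither $m$ nor $\Gamma$.

Case (b) is the mixture model of Delattre and Roquain. In that model, known dependence therefore never degrades the rate, and it increases the power whenever $D_m$ stays away from zero. In case (c), one number governs the rate, as $\gamma_m$ does in their work, but $\Gamma$ need not be close to the identity. Theorem 4.3 gives matching lower bounds under the conditions stated in the abstract.

The correction subtracts from each $X_i$ a ridge prediction of its noise, computed from the other coordinates. This bounds the spectrum of the noise, but it lets the other effects leak into the $i$th statistic. The null law thus becomes non-Gaussian and depends on $\nu$. The main task is to estimate this law at rate $\sqrt m$, nonparametrically and uniformly in $\Gamma$.

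### 1.3. Relation to existing literature

For uncorrected BH under arbitrary Gaussian correlation, even the mean of the FDP can exceed the nominal level (Dobriban, 2026; Lei, 2026). Wei (2026) proves the universal bound $\mathbb P(\mathrm{FDP}\ge x)\le2e\pi_0\alpha/x$, which does not improve as $m$ grows. Romano and Wolf (2007) and Delattre and Roquain (2015) control the FDP by adapting the critical values to the dependence.

Another approach removes the dependence. Efron (2007), Friguet et al. (2009) and Sun and Stephens (2018) correct for its realized effect. Fan et al. (2012) treat an arbitrary known covariance through its principal factors and estimate the FDP consistently for sparse signals. Carpentier et al. (2021) obtain asymptotic false discovery rate control under equi-correlation, with the power of the independent case. Heller and Rosset (2021) describe optimal rules when the joint law is fully known. To our knowledge, no earlier result gives the rate $\sqrt m$ uniformly over all correlation matrices with an unknown effect law.

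Several ingredients are borrowed. Our filter is a ridge version of the innovated transform of Hall and Jin (2010), and it is the linear minimum mean square error receiver of multiuser detection (Tse and Hanly, 1999). Shrinking large eigenvalues also underlies spectral deconfounding (Ćevid et al., 2020). Our lower bound uses moment matching, as Carpentier et al. (2021) do for the location of the null.

### 1.4. Organization of the paper

Section 2 defines the corrected $p$-values. Section 3 states the main result on their empirical distribution function and gives examples. Section 4 treats multiple testing, and Section 5 proves the main result. The appendices contain the proof of the lower bounds and three auxiliary results.

## 2. Preliminaries: partial whitening

Throughout, $Z$ is a standard normal variable with density $\phi$, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $C,c>0$ may change from line to line. They never depend on $m$ or $\Gamma$.

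### 2.1. The filter

For a tuning constant $K\ge1$, let
$$\Omega=(\Gamma+KI)^{-1},\qquad A=\operatorname{diag}(\Omega)^{-1}\Omega,$$
so that $A_{ii}=1$. Define
$$n_i=(A\Gamma A^T)_{ii},\quad \beta_i=\sum_{j\ne i}A_{ij}^2,\quad \sigma_i^2=\max(n_i,1/2),\quad a_i=1/\sigma_i,\quad \Delta=\frac1m\sum_i(a_i-1).$$
The factor $a_i$ is the gain in signal strength, and $\beta_i$ measures the leakage.

**Lemma 2.1.** *For every correlation matrix $\Gamma$,*
$$\|A\|\le2,\qquad \|A\Gamma A^T\|\le K,\qquad \beta_i\le1/K,\qquad 1\le a_i\le\sqrt2,$$
$$\frac1m\sum_i\beta_i\le\frac{4\Delta}K,\qquad \Delta\ge\frac{D_m}{4(K+1)}.$$

*Proof.* Jensen's inequality gives $\Omega_{ii}\ge1/(1+K)$. Also $\|\Omega\|\le1/K$ and $\|\Omega\Gamma\Omega\|\le1/(4K)$. The first two bounds follow.

The $i$th diagonal entry of $A(\Gamma+KI)A^T$ is $1/\Omega_{ii}$. Hence
$$1-n_i=K\beta_i+g_i,\qquad g_i=1+K-1/\Omega_{ii}\ge0.$$
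This gives the bounds on $\beta_i$ and $a_i$, and also
$$a_i-1\ge(1-\sigma_i^2)/2\ge(1-n_i)/4=(K\beta_i+g_i)/4.$$
Finally, $g_i\ge K\{(1+K)\Omega_{ii}-1\}$. Since $\sum_k(1-\lambda_k)=0$,
$$\sum_ig_i\ge K\sum_k\frac{1-\lambda_k}{\lambda_k+K}=\frac K{K+1}\sum_k\frac{(1-\lambda_k)^2}{\lambda_k+K}\ge\frac{mD_m}{K+1}.\qquad\square$$

Draw $Y_i'\sim\mathcal N(0,\sigma_i^2-n_i)$, independently of each other and of $(\theta,Y)$. This randomization is active only when $n_i<1/2$. Put $\xi=\theta-\mu\mathbf 1$ and
$$T=A(X-\mu\mathbf 1)+Y',\qquad\text{so that}\qquad T_i=(A\xi)_i+\sigma_iZ_i.\tag{3}$$
The vector $(Z_i)$ is Gaussian with standard marginals and is independent of $\theta$. Its covariance has norm at most $\Lambda=2K+1$.

Given an estimator $\hat\mu$ of $\mu$, the corrected statistics are
$$S_i=a_i\big(\hat\mu+[A(X-\hat\mu\mathbf 1)]_i+Y_i'\big).$$
For $\hat\mu=\mu$, they become
$$S_i^0=a_i(\mu+T_i)=a_i\theta_i+I_i+Z_i,\qquad I_i=a_i\sum_{j\ne i}A_{ij}\xi_j.\tag{4}$$
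For each $i$, the three terms of this sum are independent.

### 2.2. The corrected $p$-values

Let $s(y)=y$ for one-sided tests and $s(y)=|y|$ for two-sided tests. Put $q(x,y)=\mathbb P(s(y+Z)\ge x)$.

Let $\mathcal P$ be the set of centered laws on $[-2B,2B]$. Under (H1), it contains the law $\omega_0$ of $\xi_1$. For $\omega\in\mathcal P$, take $\xi_1',\dots,\xi_m'$ i.i.d. with law $\omega$, independent of $Z$, and define
$$P_\omega=\frac1m\sum_i\mathcal L\big((A\xi')_i+\sigma_iZ\big),\qquad F_\omega(x)=\frac1m\sum_i\mathbb E\,q\Big(x,\ a_i\sum_{j\ne i}A_{ij}\xi_j'\Big).$$

We estimate $\omega_0$ without using $\hat\mu$. Let $u=A\mathbf 1/\|A\mathbf 1\|$, and let $\hat P$ be the empirical law of the coordinates of
$$R=(I-uu^T)AX+Y'.$$
Write $J_x=[x,\infty)$ for $x\ge0$ and $J_x=(-\infty,x]$ for $x<0$, and set
$$d(P,P')^2=\frac12\int_{\mathbb R}\Big(\sqrt{P(J_x)}-\sqrt{P'(J_x)}\Big)^2e^{-|x|}\,dx.$$
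Let $\hat\omega$ be a measurable minimizer of $\omega\mapsto d(\hat P,P_\omega)$. It exists because this map is continuous on the weakly compact set $\mathcal P$.

With $\hat F=F_{\hat\omega}$, the corrected $p$-values are
$$p_i=\hat F\big(s(S_i)\big).\tag{5}$$
When $\Gamma=I$, they are the usual $p$-values.

## 3. Main result

### 3.1. Statement

Put $F=F_{\omega_0}$ and $G(x)=m^{-1}\sum_i\mathbb P(s(S_i^0)\ge x)$. Define
$$\hat G(x)=\frac1m\#\{i:s(S_i)\ge x\},\qquad \hat V(x)=\frac1m\#\{i:\theta_i=0,\ s(S_i)\ge x\}.$$
Let $\mu_k$ and $\hat\mu_k$ be the $k$th moments of $\omega_0$ and $\hat\omega$.

**Theorem 3.1.** *Assume (1) and (H1), and let $K\ge500B^2$. There are $C,c>0$, depending only on $B$ and $K$, with the following property. For every $m$, every correlation matrix $\Gamma$ and every $\varepsilon>0$, there is an event $\mathcal E_\varepsilon$ of probability at least $1-Ce^{-cm\varepsilon^2}$ on which:*

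*(i) $\|\hat F-F\|_\infty+|\hat\mu_2-\mu_2|+|\hat\mu_3-\mu_3|\le C\varepsilon$.*

*(ii) For every value of $\hat\mu$ with $|\hat\mu-\mu|\le\varepsilon$,*
$$\|\hat G-G\|_\infty+\|\hat V-\pi_0F\|_\infty\le C\varepsilon\tag{6}$$
*and*
$$\sup_{0<t<1}\Big|\frac1m\#\{i:\theta_i=0,\ p_i\le t\}-\pi_0t\Big|\le C\varepsilon.\tag{7}$$

Inequality (7) has the form of the Dvoretzky–Kiefer–Wolfowitz inequality for independent $p$-values. The matrix $\Gamma$ can affect it only through the accuracy of $\hat\mu$.

### 3.2. Estimating the mean effect

In case (a), take $\hat\mu=\mu$. In case (b), take
$$\hat\delta=\big\{(\hat\mu_3/\hat\mu_2)^2+4\hat\mu_2\big\}^{1/2},\qquad \hat\mu=(\hat\delta-\hat\mu_3/\hat\mu_2)/2,\qquad \hat\pi_0=1-\hat\mu/\hat\delta,\tag{8}$$
with $\hat\mu=0$ and $\hat\pi_0=1$ if $\hat\mu_2=0$. In case (c), take $\hat\mu=w^TX$, where $w=\kappa_m(I+\Gamma)^{-1}\mathbf 1$.

The vector $w$ minimizes $w^T(I+\Gamma)w$ subject to $w^T\mathbf 1=1$, and the minimum is $\kappa_m$. Comparing with $\mathbf 1/m$ gives
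$$1/m\le\kappa_m\le2/m+\gamma_m.\tag{9}$$
In particular, $r_m\le\sqrt m$ in all three cases.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, in each case,*
$$\mathbb P(r_m|\hat\mu-\mu|>t)\le Ce^{-ct^2}\qquad\text{for all }t>0.$$
*In case (b), the same bound holds for $\hat\pi_0-\pi_0$. The constants depend only on $B$, $K$ and $v$.*

*Proof.* In case (b), $\mu_2=\mu(\delta-\mu)$ and $\mu_3=(\delta-2\mu)\mu_2$. So (8) returns the true parameters when it is given the true moments. The maps in (8) are bounded over the moments of laws in $\mathcal P$, and they are Lipschitz where $\hat\mu_2\ge v/2$. Theorem 3.1(i) gives the claim.

In case (c), Hoeffding's lemma shows that $\hat\mu-\mu=w^T(\xi+Y)$ is sub-Gaussian, with variance factor $B^2\|w\|^2+w^T\Gamma w\le B^2\kappa_m$. $\square$

### 3.3. Examples

**Equi-correlation.** If $\Gamma$ has constant row sums, then $\kappa_m=2/m+\gamma_m$. For equi-correlation $\rho_m\ge0$, case (c) thus gives the order found by Delattre and Roquain. Cases (a) and (b) give the rate $\sqrt m$ for every $\rho_m$, including $\rho_m=1$.

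**Factor models.** Let $\Gamma$ be the sum of $LL^T$ and a nonnegative diagonal matrix, with any number of factors. Taking weights orthogonal to the columns of $L$ gives
$$\kappa_m\le2/\operatorname{dist}(\mathbf 1,\operatorname{range}L)^2.$$
For instance, take one factor with half of the loadings equal to $0.3$ and half equal to $0.7$. Then $\gamma_m\to1/4$, whereas $\kappa_m=O(1/m)$. The rate is $\sqrt m$ even in case (c).

**Long-range and sample correlation matrices.** Cases (a) and (b) cover stationary correlations with arbitrarily slow decay. They also cover sample correlation matrices with no condition on the sample size.

## 4. Application to multiple testing

### 4.1. FDP, power and the BH procedure

For a rejection set $\mathcal R$, let
$$\mathrm{FDP}=\frac{\#\{i\in\mathcal R:\theta_i=0\}}{|\mathcal R|\vee1},\qquad \mathrm{TDP}=\frac{\#\{i\in\mathcal R:\theta_i\ne0\}}{\#\{i:\theta_i\ne0\}\vee1}.$$
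BH at level $\alpha$ rejects $\{i:p_i\le\hat t\}$, where $\hat t$ is the largest $t\in[0,1]$ such that $t\le\alpha m^{-1}\#\{i:p_i\le t\}$.

Put $q_0(x)=q(x,0)$ and $G_I(x)=\mathbb Eq(x,\theta_1)$. Under (H2), the equation $q_0(x)=\alpha G_I(x)$ has a unique solution $x_I$. The limiting power of BH under independence is
$$\Pi(\nu,\alpha)=\mathbb E[q(x_I,\theta_1)\mid\theta_1\ne0].$$

### 4.2. Results

**Theorem 4.1.** *Assume (1), (H1) and (H2), and let $\alpha\in[\alpha_0,1-\alpha_0]$ with $\alpha_0>0$. There is $K_0=K_0(B,v,\alpha_0)$ such that the following holds for $K\ge K_0$. In each of the cases (a), (b) and (c), for every $m$, every $\Gamma$ and every $t>0$, BH at level $\alpha$ applied to (5) satisfies (2) with probability at least $1-Ce^{-ct^2}$. The constants depend only on $B,v,\alpha_0$ and $K$.*

*The conclusion also holds at a random level $\hat\alpha\in(0,1]$ such that $\mathbb P(r_m|\hat\alpha-\alpha|>t)\le C'e^{-c't^2}$ for all $t>0$. The constants then depend on $C'$ and $c'$ too.*

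*Proof. Step 1: the independent case.* For $y>0$, the likelihood ratio of $s(y+Z)$ with respect to $s(Z)$ is $e^{xy-y^2/2}$ or $\cosh(xy)e^{-y^2/2}$. It increases strictly to infinity. Hence $q(x,y)/q_0(x)$ has a positive $x$-derivative and tends to infinity with $x$. Also $\partial_yq(x,y)>0$. For two-sided tests, these statements concern $x>0$, and $q$ is even in $y$.

By (H1) and (H2), $\mathbb P(|\theta_1|\ge y_0)\ge p_0$, where $y_0=\sqrt{v/2}$ and $p_0=v/(2B^2)$. Define $x_-$ by $q_0(x_-)=1-\alpha_0/2$. Choose $x_+>x_-+1$ such that
$$\alpha_0p_0\,q(x_+-1,y_0)\ge q_0(x_+-1).$$
Then $x_I\in(x_-,x_+-1]$.

Let $\tilde G(x)=m^{-1}\sum_i\mathbb Eq(x,a_i\theta_1)$. By compactness of $[x_-,x_+]\times[y_0,\sqrt2B]$, there is $c_1=c_1(B,v,\alpha_0)>0$ such that, on $[x_-,x_+]$,
$$(G_I/q_0)'\ge c_1,\qquad(\tilde G/q_0)'\ge c_1,\qquad\tilde G-G_I\ge c_1\Delta.\tag{10}$$

*Step 2: the gain exceeds the leakage.* In (4), $\mathbb EI_i=0$ and $\mathbb EI_i^2\le2B^2\beta_i$. Expand $q$ and $\partial_xq$ to second order in $y$ and use Lemma 2.1. On $[x_-,x_+]$, this gives
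$$|F-q_0|+|F'-q_0'|+|G-\tilde G|+|G'-\tilde G'|\le C_1\Delta/K,\tag{11}$$
where $C_1$ depends only on $B$.

Put $H=\alpha G-F$, and recall that $\Delta\le1$. For $K_0\ge500B^2$ large enough, (10) and (11) imply:

- on $[x_-,x_+]$, we have $\min(F,G)\ge q_0(x_+)/2$ and $(G/F)'\ge c_1/2$;
- on $(-\infty,x_-]$, we have $H\le\alpha-F(x_-)\le-\alpha_0/4$;
- $H(x_I)\ge(\alpha_0c_1-C_1/K)\Delta\ge0$.

So $H$ has a zero $x^*\in(x_-,x_I]$. On $[x_-,x_+]$, it has the sign of $x-x^*$ and satisfies $|H(x)|\ge c|x-x^*|$.

The function $G-\pi_0F$ equals $m^{-1}\sum_i\mathbb P(\theta_i\neq0,\,s(S_i^0)\ge x)$, so it is nonincreasing. By (10) and (11),
$$(G-\pi_0F)(x^*)\ge(G-\pi_0F)(x_I)\ge\pi_1\Pi(\nu,\alpha)+c_1\Delta/2.\tag{12}$$

*Step 3: the empirical threshold.* Work on $\mathcal E_\varepsilon$, with $|\hat\mu-\mu|\le\varepsilon$, $|\hat\alpha-\alpha|\le\varepsilon$, and $\varepsilon$ below a small constant. The function $\hat F$ is continuous, and it is strictly decreasing where it is less than $1$. Therefore BH rejects $\{i:s(S_i)\ge\hat x\}$, where $\hat x$ is the smallest $x$ with $\hat\alpha\hat G(x)\ge\hat F(x)$.

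By Theorem 3.1, $\|\hat\alpha\hat G-\hat F-H\|_\infty\le C\varepsilon$. Step 2 then gives $|\hat x-x^*|\le C\varepsilon$. Since $F$ and $G$ are 1-Lipschitz,
$$\mathrm{FDP}=\frac{\hat V(\hat x)}{\hat G(\hat x)}=\frac{\pi_0F(x^*)}{G(x^*)}+O(\varepsilon)=\pi_0\alpha+O(\varepsilon).$$
Letting $x\to-\infty$ in (6) shows that the proportion of signals is $\pi_1+O(\varepsilon)$. As $\pi_1\ge v/B^2$, (12) and Lemma 2.1 give
$$\mathrm{TDP}\ge\Pi(\nu,\alpha)+cD_m-C\varepsilon.$$
For larger $\varepsilon$, both bounds hold trivially after enlarging $C$. Take $\varepsilon=t/(Cr_m)$, and use Proposition 3.2 and $r_m\le\sqrt m$. $\square$

We can now answer the closing question of Delattre and Roquain (2016) in their mixture model, for a known $\Gamma$.

**Corollary 4.2.** *Consider case (b) under (H1), with $2\alpha_0\le\alpha\le(1-\alpha_0)\pi_0$ and $K\ge K_0$. Let $\zeta\in(0,1)$ and $\alpha'=\alpha-C_2\sqrt{\log(2/\zeta)/m}$. Apply BH at level $\min(\alpha'/\hat\pi_0,1)$ to (5) if $\alpha'\ge\alpha/2$, and reject nothing otherwise. For suitable $C_2,C,c$ depending only on $B,v,\alpha_0,K$, and for every $m$ and $\Gamma$,*
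$$\mathbb P(\mathrm{FDP}>\alpha)\le\zeta,\qquad \mathbb E\,\mathrm{TDP}\ge\Pi(\nu,\alpha/\pi_0)+cD_m-C\sqrt{\log(2/\zeta)/m}.$$

*Proof.* If $\alpha'<\alpha/2$, both bounds are trivial for $C$ large. Otherwise $\alpha'/\pi_0\in[\alpha_0,1-\alpha_0]$. Since $\pi_0\ge v/B^2$, Proposition 3.2 allows us to apply Theorem 4.1 with this target level. The FDP then concentrates at $\alpha'$, which gives the first bound for $C_2$ large. For the second, integrate the tail bound on the TDP and note that $\Pi$ is Lipschitz in the level, by (10). $\square$

The benchmark $\Pi(\nu,\alpha/\pi_0)$ is the limiting power of BH when the tests are independent and $\pi_0$ is known.

### 4.3. Optimality of the rates

A procedure may depend on $X$, on $\Gamma$ and on independent randomization. We call it *monotone* if each indicator $\mathbf 1\{i\in\mathcal R\}$ is nondecreasing in $X_i$ when the other inputs are fixed. A sequence of procedures is *asymptotically monotone under $\nu$* if $\mathbb E_\nu|\mathcal R\triangle\mathcal R'|=o(m)$ for some monotone procedures $\mathcal R'$, which may depend on $\nu$.

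One-sided BH is monotone. The one-sided procedure of Theorem 4.1 is asymptotically monotone when $r_m\to\infty$. To see this, take $\mathcal R'=\{i:S_i^0\ge x^*\}$ and $\varepsilon=r_m^{-1/2}$. With probability tending to one, the two sets differ only where $|S_i^0-x^*|\le e_i+C\varepsilon$, with $e_i$ as in (18) below. The expected proportion of such indices is $O(\varepsilon)$.

Let $\mathcal V$ be the set of laws on $\{0\}\cup[1/2,2]$ with $\pi_0=1/2$. Let $\nu_0\in\mathcal V$ be the law whose nonzero part is uniform on $[1,2]$.

**Theorem 4.3.** *Assume that $\Gamma\succeq\eta I$ for all $m$, with $\eta>0$ fixed, and consider any sequence of procedures.*

*(i) Fix $\nu$ with $0<\pi_0<1$. If $\liminf\mathbb E_\nu|\mathcal R|/m>0$, then*
$$\liminf_{m}\sqrt m\,\inf_{y\in\mathbb R}\mathbb E_\nu|\mathrm{FDP}-y|>0.$$

*(ii) Suppose that the procedures are asymptotically monotone under $\nu_0$ and that $\liminf\mathbb E_{\nu_0}|\mathcal R|/m>0$. Then, for all $\alpha\in(0,1)$ and $a\in(0,1/2]$,*
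$$\liminf_m\frac{\sup_{\nu\in\mathcal V}\mathbb E_\nu|\mathrm{FDP}-\pi_0\alpha|}{\min(\kappa_m^{1/2},m^{-a})}>0.$$

The proof is in Appendix A. Theorem 4.1 applies to $\mathcal V$ with $B=2$ and $v=1/8$. So for these matrices and procedures, $\kappa_m^{1/2}$ is the minimax order whenever $\kappa_m$ is polynomially small. Moreover, the rate $\sqrt m$ is attainable over $\mathcal V$ if and only if $\kappa_m=O(1/m)$.

### 4.4. Discussion

The results use the knowledge of $\Gamma$ and the fact that the effects are i.i.d., hence not aligned with the eigenvectors of $\Gamma$. The testing results concern bounded effects and a non-vanishing proportion of signals. We obtain deviation bounds and make no claim about a limit law. The constants are not optimized, and we do not study the cost of computing $\hat\omega$.

## 5. Proof of Theorem 3.1

We may assume $\varepsilon<1$. In this section, constants depend only on $B$ and $K$.

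### 5.1. Concentration of counts

**Proposition 5.1.** *Let $B_1,\dots,B_m$ be Borel sets. With $T$ as in (3), let $N=\#\{i:T_i\in B_i\}$ and $N_0=\#\{i:\theta_i=0,\ T_i\in B_i\}$. For $t>0$, with probability at least $1-Ce^{-ct^2}$,*
$$|\sqrt N-\sqrt{\mathbb EN}|\le t,\qquad |N-\mathbb EN|+|N_0-\mathbb EN_0|\le t\sqrt{\mathbb EN}+t^2.$$

*Proof.* Put $f_i(y)=\mathbb P(y+\sigma_iZ\in B_i)$ and $y_i=(A\xi)_i$. Let $W=\mathbb E[N\mid\theta]=\sum_if_i(y_i)$ and $W_0=\mathbb E[N_0\mid\theta]\le W$.

*The noise.* By Lemma B.1, for every real $r$,
$$\mathbb E[e^{rN/\Lambda}\mid\theta]\le\exp\{(e^r-1)W/\Lambda\}.$$
Suppose $W>0$, the other case being trivial. For $y>0$, take $e^r=\sqrt{y/W}$. Since $r\ge1-e^{-r}$, we have $ry-(e^r-1)W\ge(\sqrt y-\sqrt W)^2$. Chernoff's bound, applied to each tail, yields
$$\mathbb P\big(|\sqrt N-\sqrt W|>t\mid\theta\big)\le2e^{-t^2/\Lambda}.\tag{13}$$
The same bound holds for $(N_0,W_0)$.

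*The effects.* Differentiating the Gaussian density and applying the Cauchy–Schwarz inequality gives
$$|f_i^{(k)}(y+h)|\le C\sqrt{f_i(y)},\qquad |h|\le2B,\quad k=0,1,2.\tag{14}$$
Let $\chi$ be either the constant $1$ or the function $1+\mathbf 1_{\{0\}}$. Put $W_\chi=\sum_i\chi(\theta_i)f_i(y_i)$, which equals $W$ or $W+W_0$.

Replace $\theta_j$ by any $\theta_j+h_j\in[-B,B]$, and let $\partial_j$ denote the resulting change. Since $|A_{ij}|\le1$, Taylor's formula and (14) give
$$|\partial_jW_\chi|\le2B\Big|\sum_iA_{ij}\chi(\theta_i)f_i'(y_i)\Big|+C\sum_iA_{ij}^2\sqrt{f_i(y_i)}+C\sqrt{f_j(y_j)}.$$
The last term accounts for the change in $\chi(\theta_j)$. We have $\|A\|\le2$. The matrix $(A_{ij}^2)$ has row and column sums at most $4$, so its norm is at most $4$. Using (14) again, for any choice of $h_1,\dots,h_m$,
$$\sum_j(\partial_jW_\chi)^2\le CW\le CW_\chi.$$
Since $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt x$, this gives $\sum_j(\partial_j\sqrt{W_\chi})^2\le C$.

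By Lemma B.2, $\sqrt{W_\chi}$ is sub-Gaussian about its mean, with a constant variance factor. In particular, $0\le\sqrt{\mathbb EW_\chi}-\mathbb E\sqrt{W_\chi}\le C$. Therefore
$$\mathbb P\big(|\sqrt{W_\chi}-\sqrt{\mathbb EW_\chi}|>t\big)\le Ce^{-ct^2}.\tag{15}$$
Combine (13) and (15), write $W_0=(W+W_0)-W$, and rescale $t$. $\square$

**Lemma 5.2.** *Let $U_i=\psi_i(T_i)$ have continuous distribution functions, where the $\psi_i$ are deterministic. With probability at least $1-Ce^{-cm\varepsilon^2}$, both $m^{-1}\#\{i:U_i\ge x\}$ and $m^{-1}\#\{i:\theta_i=0,\ U_i\ge x\}$ lie within $C\varepsilon$ of their expectations, for all $x$.*

*Proof.* Apply the average distribution function to each $U_i$. We may then assume that the average law of the $U_i$ is uniform on $[0,1]$. We may also assume $cm\varepsilon^2\ge1$, with $c$ as in Proposition 5.1.

Let $k_0=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le k\le k_0$, apply Proposition 5.1 to each dyadic interval of length $2^{-k}$, with $t^2=(k+1)m\varepsilon^2$. The total failure probability is at most
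$$C\sum_k2^ke^{-c(k+1)m\varepsilon^2}\le Ce^{-cm\varepsilon^2}.$$
If $x\in[0,1]$ is a multiple of $2^{-k_0}$, then $[x,1]$ is a union of dyadic intervals, with at most one of each length. The error at $x$ is thus at most
$$\sum_{k\le k_0}\big\{\varepsilon\sqrt{k+1}\,2^{-k/2}+(k+1)\varepsilon^2\big\}\le C\varepsilon.$$
Monotonicity extends this bound to all $x$, at an extra cost of $2^{-k_0}\le\varepsilon$. $\square$

### 5.2. Stability of the deconvolution

The law $\omega$ enters $P_\omega$ both as signal and as leakage. The next lemma shows that the two contributions can be separated with no logarithmic loss.

**Lemma 5.3.** *Let $K\ge500B^2$ and $\omega,\tilde\omega\in\mathcal P$, and put $d_0=d(P_\omega,P_{\tilde\omega})$. Then $\|F_\omega-F_{\tilde\omega}\|_\infty\le Cd_0$, and the second and third moments of $\omega$ and $\tilde\omega$ differ by at most $Cd_0$.*

*Proof.* For complex $z$, let $M(z)=\int e^{zx}d\omega(x)$. Hoeffding's lemma gives $|M(z)|\le e^{2B^2|z|^2}$. Since $A_{ii}=1$, the Laplace transform of $P_\omega$ is $\Psi=MQ$, where
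$$Q(z)=\frac1m\sum_ie^{\sigma_i^2z^2/2}\prod_{j\ne i}M(A_{ij}z).$$
We have $Q(0)=1$, and $|Q(z)|\le e^{|z|^2}$ because $\beta_i\le1/K$. Define $\tilde M,\tilde Q,\tilde\Psi$ in the same way from $\tilde\omega$.

*Step 1: the transforms $\Psi$ and $\tilde\Psi$ are close.* As $|\Psi(z)|\le e^{3B^2|z|^2}$, both $P_\omega(J_x)$ and $P_{\tilde\omega}(J_x)$ are at most $e^{-x^2/(12B^2)}$. Both laws are centered, so integration by parts gives
$$\Psi(z)-\tilde\Psi(z)=z\int\operatorname{sgn}(x)(e^{zx}-1)\{P_\omega(J_x)-P_{\tilde\omega}(J_x)\}\,dx.$$
The modulus of this expression is at most
$$2|z|^2\int|x|\,e^{|z||x|-x^2/(24B^2)}\Big|\sqrt{P_\omega(J_x)}-\sqrt{P_{\tilde\omega}(J_x)}\Big|\,dx.$$
Use $|z||x|\le x^2/(48B^2)+12B^2|z|^2$ and the Cauchy–Schwarz inequality. This gives
$$|\Psi(z)-\tilde\Psi(z)|\le Cd_0|z|^2e^{12B^2|z|^2}.\tag{16}$$

*Step 2: a contraction.* Let $f=M-\tilde M$, $L=56B^2$, and
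$$\rho=\sup_{z\ne0}|f(z)|\,|z|^{-2}e^{-L|z|^2}.$$
This number is finite because $f(0)=f'(0)=0$. Exchanging the factors of the product one at a time, we obtain
$$|Q(z)-\tilde Q(z)|\le e^{|z|^2}\max_i\sum_{j\ne i}|f(A_{ij}z)|\le\frac\rho K|z|^2e^{(1+L/K)|z|^2}.\tag{17}$$
Now $fQ=(\Psi-\tilde\Psi)-\tilde M(Q-\tilde Q)$. The function $Q$ may have zeros, so we divide by it using Lemma B.3. For $|z|=r$, (16) and (17) give
$$|f(z)|\le4r^2e^{8r^2}\Big\{Cd_0e^{48B^2r^2}+\frac\rho Ke^{(8B^2+4+4L/K)r^2}\Big\}\le r^2e^{Lr^2}\Big(4Cd_0+\frac{4\rho}K\Big).$$
Since $4/K\le1/2$, it follows that $\rho\le8Cd_0$. Cauchy's estimates now give the claim on the moments.

*Step 3: the null law.* Consider the characteristic functions of $Z+a_i\sum_{j\ne i}A_{ij}\xi_j'$ under $\omega$ and $\tilde\omega$. As $2L/K\le1/4$, their difference at $t$ is at most
$$e^{-t^2/2}\sum_{j\ne i}|f(\mathrm i\,a_iA_{ij}t)|\le\rho\,t^2e^{-t^2/4}.$$
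By Fourier inversion, the distribution functions differ by at most $\rho\int|t|e^{-t^2/4}dt$. Averaging over $i$ bounds $\|F_\omega-F_{\tilde\omega}\|_\infty$. $\square$

### 5.3. Proof of (i)

We have $R=T-Uu$, where $U=u^TA(\xi+Y)$. By Lemma 2.1, $U$ is sub-Gaussian with variance factor $4B^2+K$. So with probability at least $1-2e^{-cm\varepsilon^2}$,
$$|R_i-T_i|\le h_i:=\varepsilon\sqrt m\,|u_i|\quad\text{for all }i,\qquad\text{where}\quad m^{-1}\sum_ih_i^2=\varepsilon^2.$$
Let $N_x^+$ and $N_x^-$ count the indices $i$ for which $T_i$ lies in $J_x$, enlarged or shrunk by $h_i$ respectively. On the event above, $N_x^-\le m\hat P(J_x)\le N_x^+$ for all $x$.

By (14), the functions $\sqrt{f_i}$ are uniformly Lipschitz. Minkowski's inequality, over both $i$ and $\theta$, therefore gives
$$\Big|\sqrt{\mathbb EN_x^\pm/m}-\sqrt{P_{\omega_0}(J_x)}\Big|\le C\varepsilon.$$
Proposition 5.1 gives $\mathbb E\exp\{c(\sqrt{N_x^\pm}-\sqrt{\mathbb EN_x^\pm})^2\}\le C$ for every $x$. Jensen's inequality for the probability measure $e^{-|x|}dx/2$, followed by Markov's inequality, yields
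$$\mathbb P\Big(\frac12\int\big(\sqrt{N_x^\pm}-\sqrt{\mathbb EN_x^\pm}\big)^2e^{-|x|}dx>m\varepsilon^2\Big)\le Ce^{-cm\varepsilon^2}.$$
Thus $d(\hat P,P_{\omega_0})\le C\varepsilon$ with the required probability. By the definition of $\hat\omega$, we have $d(P_{\hat\omega},P_{\omega_0})\le2d(\hat P,P_{\omega_0})$. Lemma 5.3 proves (i).

### 5.4. Proof of (ii)

Whenever $|\hat\mu-\mu|\le\varepsilon$,
$$|S_i-S_i^0|\le e_i:=\sqrt2\,\varepsilon\,|1-(A\mathbf 1)_i|,\qquad\text{and}\qquad m^{-1}\sum_ie_i\le5\varepsilon.\tag{18}$$
So $\hat G$ and $\hat V$ lie between the corresponding empirical functions of the variables $s(S_i^0)\pm e_i$, which do not involve $\hat\mu$.

By (4), the conditional density of $s(S_i^0)$ given $\theta$ is at most $1$, and
$$\frac1m\sum_i\mathbb P(\theta_i=0,\ s(S_i^0)\ge x)=\pi_0F(x).$$
The expectations of the bracketing functions are therefore within $5\varepsilon$ of $G$ and $\pi_0F$. Two applications of Lemma 5.2 prove (6).

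Finally, for $t\in(0,1)$, let $x$ solve $\hat F(x)=t$. The normalized count in (7) equals $\hat V(x)$. By (6) and (i), $\hat V(x)=\pi_0F(x)+O(\varepsilon)=\pi_0t+O(\varepsilon)$. $\square$

## Appendix A. Proof of Theorem 4.3

Notation in this appendix is local, and constants may depend on $\eta$, $\nu$ and the sequence of procedures. Let $\sigma^2=\eta/2$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Write
$$X=V+W,\qquad V_i=\theta_i+\sigma Z_i,\qquad W\sim\mathcal N(0,\Gamma-\sigma^2I),$$
where the $Z_i$ are i.i.d. standard normal and $\theta$, $(Z_i)$, $W$ are independent. Let $\mathcal F$ be generated by $V$, $W$ and the randomization. Then $\mathcal R$ is $\mathcal F$-measurable. Given $\mathcal F$, the events $\{\theta_i=0\}$ are independent with probabilities $\ell(V_i)$, where $\ell=\pi_0\phi_\sigma/(\nu*\phi_\sigma)$.

**Proof of (i).** For some $c>0$ and large $m$, we have $\mathbb P(|\mathcal R|\ge2cm)\ge c$. Choose $\tau>0$ with $\mathbb P(\ell(V_1)\notin[\tau,1-\tau])<c$. By the law of large numbers, with probability at least $c/2$, the set $\mathcal R$ contains at least $cm$ indices with $\ell(V_i)\in[\tau,1-\tau]$.

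On this event, the number $N_0$ of false discoveries has conditional variance $\varsigma^2\ge c\tau(1-\tau)m$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2$. By Hölder's inequality, its mean absolute deviation is at least $\varsigma/2$ for large $m$. Hence $\mathbb E[|N_0-y|\mathcal R||\mid\mathcal F]\ge\varsigma/4$ for all $y$. Dividing by $|\mathcal R|\le m$ proves (i).

**Proof of (ii).** Suppose that the ratio tends to zero along a subsequence, and work along it. Put $\varepsilon=c_0\min(\kappa_m^{1/2},m^{-a})$, with $c_0>0$ to be chosen. By (9), $\varepsilon\ge c_0m^{-1/2}$.

*Step 1: two close models.* Let $k=\lceil5\log m/\log\log m\rceil$, and let $\varphi_0,\dots,\varphi_k$ be the orthonormal Legendre polynomials on $[1,2]$. Set
$$h=\sum_{j\le k}\{\varphi_j(0)-\varphi_j(\varepsilon)\}\varphi_j.$$
Then $\int_1^2ph=p(0)-p(\varepsilon)$ for every polynomial $p$ of degree at most $k$. Legendre polynomials and their derivatives grow at most exponentially in the degree on bounded sets. So $\sup_{[1,2]}|h|\le\varepsilon C^k\to0$.

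Let $\nu'$ have mass $1/2$ at $\varepsilon$ and density $(1+h)/2$ on $[1,2]$. It is a probability measure with the same first $k$ moments as $\nu_0$. Its translate $\nu_1$ by $-\varepsilon$ belongs to $\mathcal V$. Put $f_0=\nu_0*\phi_\sigma$ and $f_1=\nu'*\phi_\sigma$. The Hermite expansion of $\phi_\sigma(\cdot-y)$ gives
$$\|f_0-f_1\|_1\le\sum_{j>k}\frac{(2/\sigma)^j}{\sqrt{j!}}\le m^{-2}$$
for large $m$.

Let $P_0$ be the law of $(V,W)$ under $\nu_0$. Let $P_1$ be the law of $(V+\varepsilon\mathbf 1,W-\varepsilon\mathbf 1)$ under $\nu_1$. We include the randomization in both laws and denote the pair by $(V,W)$ in both. In each model $X=V+W$. Since $\Gamma-\sigma^2I\succeq\eta(I+\Gamma)/4$,
$$\mathrm{TV}(P_0,P_1)\le\frac1m+\frac\varepsilon{\sqrt{\eta\kappa_m}}\le\frac1m+\frac{c_0}{\sqrt\eta}.\tag{19}$$

The conditional null probabilities are $\ell_0=\phi_\sigma/(2f_0)$ and $\ell_1=\phi_\sigma(\cdot-\varepsilon)/(2f_1)$. For $j=0,1$, define
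$$L_j=\frac1m\sum_{i\in\mathcal R}\{\ell_j(V_i)-\alpha/2\}.$$
By Jensen's inequality, $\mathbb E_j|L_j|\le\mathbb E_{\nu_j}|\mathrm{FDP}-\alpha/2|=o(\varepsilon)$.

*Step 2: the two models disagree on the FDP.* Put
$$\Xi=\frac1{m\sigma^2}\sum_{i\in\mathcal R}\ell_0(V_i)V_i=\mathbb E_0\Big[\frac1{m\sigma}\sum_{i\in\mathcal R}\mathbf 1\{\theta_i=0\}Z_i\ \Big|\ \mathcal F\Big].$$
Then $\mathbb E_0\Xi^2\le\sigma^{-2}$, and
$$\mathbb E_0|L_1-L_0-\varepsilon\Xi|\le\|f_0-f_1\|_1+\|\phi_\sigma(\cdot-\varepsilon)-\phi_\sigma+\varepsilon\phi_\sigma'\|_1=o(\varepsilon).\tag{20}$$

Let $\mathcal R'$ be the approximating monotone procedure. Given all variables other than $(\theta_i,Z_i)$, it rejects $i$ when $V_i$ exceeds some threshold $b_i\in[-\infty,\infty]$. With $\bar\phi=m^{-1}\sum_i\mathbb E_0\phi(b_i/\sigma)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_0\Xi=\bar\phi/(2\sigma)+o(1).$$
The expected number of true discoveries minus false discoveries of $\mathcal R'$ is at most
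$$\frac12\sum_i\mathbb E_0\int_{(b_i-2)/\sigma}^{b_i/\sigma}\phi\le Cm\,\bar\phi^{1/2}.$$
For $\mathcal R$, the same quantity equals
$$\mathbb E_0[|\mathcal R|(1-2\,\mathrm{FDP})]=(1-\alpha)\mathbb E_0|\mathcal R|+o(m).$$
The two differ by $o(m)$, so $\liminf\mathbb E_0\Xi>0$. The bound on the second moment now gives $\liminf P_0(\Xi\ge c_2)\ge c_2$ for some $c_2>0$, which does not depend on $c_0$.

By (20), $\liminf P_0(L_1-L_0\ge c_2\varepsilon/2)\ge c_2$. But $L_j/\varepsilon\to0$ in $P_j$-probability for $j=0,1$. By (19), the same probability therefore has limit superior at most $c_0/\sqrt\eta$. Choosing $c_0<c_2\sqrt\eta$ gives a contradiction. $\square$

## Appendix B. Useful auxiliary results

**Lemma B.1** (Chen, Dafnis and Paouris, 2015, Theorem 1). *Let $(Z_i)$ be a centered Gaussian vector with unit variances and covariance at most $\Lambda I$. For nonnegative measurable functions $g_i$,*
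$$\mathbb E\prod_ig_i(Z_i)\le\prod_i\big(\mathbb Eg_i(Z_i)^\Lambda\big)^{1/\Lambda}.$$

**Lemma B.2** (Boucheron, Lugosi and Massart, 2013, Theorem 6.7, applied to $f$ and $-f$). *Let $\theta$ have independent coordinates. Suppose that $\sum_j\sup|f(x)-f(x^{(j)})|^2\le b$ for all $x$, where the supremum is over the $x^{(j)}$ that differ from $x$ only in coordinate $j$. Then*
$$\mathbb P(|f(\theta)-\mathbb Ef(\theta)|>t)\le2e^{-t^2/(2b)}.$$

The last lemma is a classical division estimate.

**Lemma B.3.** *If $f$ and $Q$ are entire and $Q(0)=1$, then*
$$\max_{|z|=r}|f|\le\max_{|z|=2r}|fQ|\cdot\max_{|z|=2r}|Q|^2.$$

*Proof.* Let $H=\max_{|z|=2r}|Q|$. On that circle, $\log(H/|Q|)$ is nonnegative. Its average is at most $\log H$, because $\log|Q|$ is subharmonic and vanishes at $0$. The Poisson kernel of a point of modulus $r$ is at most $3$. Integrating
$$\log|f|=\log|fQ|-\log H+\log(H/|Q|)$$
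against this kernel, and using the subharmonicity of $\log|f|$, gives the result. $\square$
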